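\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\LL}{\mathbb{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{An Elementary Proof of the Volume Formula for\\
Small Balls in Grassmann Manifolds of Arbitrary Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Dai, Liu and Rider for
the volume of a chordal ball of radius at most one in a Grassmann
manifold. The formula is exact in the complex case and gives the leading
term for small radius in the real case. Earlier proofs integrate the
joint density of the principal angles and reach the closed form through
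an integral of Selberg type. Neither is needed here. An orthonormal basis
of a random plane is drawn one vector at a time, and each vector is
projected onto the orthogonal complement of the center of the ball. The
conditional densities of the projections telescope, and the metric ball
becomes a Euclidean ball. One induction covers both fields and all
dimensions. The sphere packing bounds for small distances and the
distortion rate bounds for large codes follow in a few lines.
\end{abstract}

\section{Introduction}

Let $\LL$ be $\RR$ or $\CC$, and put $\beta=1$ or $\beta=2$ accordingly.
The $p$-dimensional linear subspaces of $\LL^n$, called planes, form the
\emph{Grassmann manifold} $\G_{n,p}(\LL)$, whose real dimension is
\[
t\triangleq\beta p(n-p).
\]
In Multiple-Input Multiple-Output (MIMO) communications, finite sets of
planes serve as non-coherent signal sets \cite{ZT} and as feedback
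codebooks \cite{MSEA,DLR}. Their analysis rests on the volume of a metric
ball.

For $P,Q\in\G_{n,p}(\LL)$, write the singular values of the orthogonal
projection from $Q$ to $P$ as $\cos\theta_1,\dots,\cos\theta_p$, with
$\theta_i\in[0,\pi/2]$. The $\theta_i$ are the \emph{principal angles},
and
\[
d_c(P,Q)\triangleq\Big(\sum_{i=1}^p\sin^2\theta_i\Big)^{1/2}
\]
is the \emph{chordal distance}. It is a metric, since it equals
$1/\sqrt2$ times the Frobenius distance between the two orthogonal
projectors \cite{CHS}. Let $\mu$ be the uniform distribution on
$\G_{n,p}(\LL)$, that is, the unique probability measure invariant under
the orthogonal or unitary group. Let $B(\delta)$ be a closed ball of
radius $\delta$. By invariance, its volume $\mu(B(\delta))$ does not
depend on its center.

A \emph{code} is a finite set $\mathcal C\subset\G_{n,p}(\LL)$. Sphere
packing bounds estimate how large a code can be when its elements are at
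least $\delta$ apart. For a source $Q$ with law $\mu$, the
\emph{distortion rate function} is
\[
D^*(K)\triangleq\inf_{|\mathcal C|=K}D(\mathcal C),\qquad
D(\mathcal C)\triangleq
\mathrm E\Big[\min_{P\in\mathcal C}d_c^2(P,Q)\Big].
\]

The volume was found for complex lines by Mukkavilli \emph{et al.}
\cite{MSEA}, and asymptotically, for fixed $p$ and large $n$, by Barg and
Nogin \cite{BN}. Dai, Liu and Rider \cite[Theorem~1]{DLR} stated a formula
for all $n$ and $p$ and $\delta\le1$, and proved it in \cite{DLRj}. Zhu,
Li and Liang \cite{ZLL} derived the complex case again. These proofs start
from the joint density of the principal angles, which is a substantial
computation in itself \cite{James}. Rescaling the squared sines of the
angles then leaves an integral of Selberg type over a simplex, and the
range $p>n/2$ requires a separate reduction. Pitaval \emph{et al.}
\cite{PWTC} treat complex balls of every radius from the same density.
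The leading term as $\delta\to0$ also follows from the total Riemannian
volume \cite{PWTH}, but that argument does not show that the complex
formula is exact.

This paper proves the whole of \cite[Theorem~1]{DLR} without the density
of the angles and without Selberg's integral. The volume and its constant
come from polar coordinates on a sphere and one linear substitution. The
proof passes through the density of a block of a random orthogonal or
unitary matrix (Lemma~\ref{lem:density}). That density is classical
\cite{Khatri,Eaton}. It has been obtained, for example, from
Ingham--Siegel integrals or Wishart matrices \cite{Forrester} and from the
radial part of Haar measure \cite{Neretin}. We quote none of these results
and prove the lemma directly. The substitution used for it is the one with
which Hua removed a column from his matrix integrals
\cite[Ch.~II]{Hua}. Thus neither the lemma nor the substitution is claimed
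as new. The contribution is the resulting short and self-contained proof of
the volume formula.

\section{Metric Balls in $\G_{n,p}(\LL)$}

This section states the volume formula and then proves it. Throughout,
$\|\cdot\|$ is the Euclidean or Frobenius norm, $\dagger$ is the conjugate
transpose, and $\mb M\succ0$ means that $\mb M$ is positive definite.
Densities refer to Lebesgue measure, with $\CC$ identified with $\RR^2$.
The area of the unit sphere and the volume of the unit ball in $\RR^d$ are
\[
A(d)=\frac{2\pi^{d/2}}{\Gamma(d/2)},\qquad
\omega_d=\frac{\pi^{d/2}}{\Gamma(d/2+1)}.
\]
For $d=1$, area means counting measure on two points.

\begin{thm}[Dai, Liu and Rider]\label{thm:volume}
Let $1\le p\le n$ and $0<\delta\le1$, and put
\begin{equation}\label{eq:c}
c_{n,p,\beta}\triangleq\frac1{\Gamma(t/2+1)}\prod_{j=1}^p
\frac{\Gamma\big(\beta(n-j+1)/2\big)}{\Gamma\big(\beta(p-j+1)/2\big)}.
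\end{equation}
If $\LL=\CC$, then
\begin{equation}\label{eq:complex}
\mu(B(\delta))=c_{n,p,2}\,\delta^{t}.
\end{equation}
If $\LL=\RR$, then
\begin{equation}\label{eq:real}
c_{n,p,1}\,\delta^t\le\mu(B(\delta))\le
\frac{c_{n,p,1}\,\delta^t}{\sqrt{1-\delta^2}},
\end{equation}
where the upper bound is $+\infty$ at $\delta=1$. In particular,
$\mu(B(\delta))=c_{n,p,1}\delta^t(1+O(\delta^2))$ as $\delta\to0$.
With $k=\min(p,n-p)$, the constants can also be written as
\begin{align}
c_{n,p,2}&=\frac1{(p(n-p))!}\prod_{j=1}^k\frac{(n-j)!}{(k-j)!},
\label{eq:c2}\\
c_{n,p,1}&=\frac{J}{2^k}\prod_{j=1}^k
\frac{A(k-j+1)^2\,A(n-k-j+1)}{2A(n-j+1)},\label{eq:c1}
\end{align}
where
\[
J\triangleq\int_{\substack{x_1\ge\dots\ge x_k\ge0\\ x_1+\dots+x_k\le1}}
\ \prod_{i<j}(x_i-x_j)\prod_{j=1}^k x_j^{(n-2k-1)/2}\,dx_j .
\]
\end{thm}

The constants are given in \cite{DLR} in the forms \eqref{eq:c2} and
\eqref{eq:c1}; the form \eqref{eq:c} appears in \cite{DLRj}. The relative
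error in the real case is stated as $o(\delta)$ in \cite{DLR}, and the
upper bound in \cite[Corollary~2]{DLRj} has the factor
$(1-\delta^2)^{-p/2}$. Both are implied by \eqref{eq:real}.

When $p=n$, the manifold is a point and all the constants equal one, with
empty products and $J$ read as one. From now on let
$m\triangleq n-p\ge1$.

\subsection{Proof of the Volume Formula}

Choose $\mb u_1,\dots,\mb u_p\in\LL^n$ in turn, each uniformly among the
unit vectors orthogonal to its predecessors. This rule is invariant under
the orthogonal or unitary group, so their span $Q$ has law $\mu$. Take the
center $P$ of the ball to be the span of the first $p$ coordinate vectors,
and let $\mb y_j\in\LL^m$ consist of the last $m$ coordinates of
$\mb u_j$. The projection of $\mb u_j$ onto $P$ has squared length
$1-\|\mb y_j\|^2$, and these squared lengths add up to
$\sum_i\cos^2\theta_i$. Hence
\begin{equation}\label{eq:distance}
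d_c(P,Q)=\|\mb Y\|,\qquad
\mb Y\triangleq[\mb y_1,\dots,\mb y_p]\in\LL^{m\times p}\cong\RR^t .
\end{equation}

To find the law of $\mb Y$ we use one fact about spheres. For $a,b\ge1$,
the last $b$ coordinates $\mb z$ of a uniform unit vector in $\RR^{a+b}$
have density
\begin{equation}\label{eq:sphere}
\frac{A(a)}{A(a+b)}\,(1-\|\mb z\|^2)^{a/2-1},\qquad\|\mb z\|<1 .
\end{equation}
Indeed, write the vector as $(\xi\cos\phi,\eta\sin\phi)$, with unit
vectors $\xi\in\RR^a$, $\eta\in\RR^b$ and $0<\phi<\pi/2$. The area element
is $\cos^{a-1}\!\phi\,\sin^{b-1}\!\phi\,d\phi\,d\xi\,d\eta$, whereas
$d\mb z=\cos\phi\,\sin^{b-1}\!\phi\,d\phi\,d\eta$. So the area element
equals $\cos^{a-2}\!\phi\,d\xi\,d\mb z$. Integrating over $\xi$ and
dividing by $A(a+b)$ gives \eqref{eq:sphere}.

Now define
\[
\mb M_j\triangleq\mb I_m-\sum_{i\le j}\mb y_i\mb y_i^\dagger,\qquad
\alpha_j\triangleq\frac\beta2(p-j+1)-1,\qquad
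\gamma_j\triangleq\frac{A(\beta(p-j+1))}{A(\beta(n-j+1))}.
\]

\begin{lem}\label{lem:density}
For $0\le j\le p$, the density of $(\mb y_1,\dots,\mb y_j)$ is
$\gamma_1\cdots\gamma_j\,(\det\mb M_j)^{\alpha_j}$ where $\mb M_j\succ0$,
and zero elsewhere.
\end{lem}

\begin{IEEEproof}
The case $j=0$ is trivial. Assume the claim for $j-1$ and condition on
$\mb u_1,\dots,\mb u_{j-1}$. Then $\mb M\triangleq\mb M_{j-1}\succ0$
almost surely. Write $\mb u_j=\mb W\mb v$, where the columns of $\mb W$
are an orthonormal basis of $\{\mb u_1,\dots,\mb u_{j-1}\}^\perp$ and
$\mb v$ is a uniform unit vector in $\LL^{n-j+1}$. Let $\mb T$ consist of
the last $m$ rows of $\mb W$, so that $\mb y_j=\mb T\mb v$. The lower
right block of the identity
$\mb W\mb W^\dagger=\mb I_n-\sum_{i<j}\mb u_i\mb u_i^\dagger$ reads
$\mb T\mb T^\dagger=\mb M$.

Thus $\mb M^{-1/2}\mb T$ has orthonormal rows, and
$\mb z\triangleq\mb M^{-1/2}\mb y_j$ has the law of the last $m$
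coordinates of $\mb v$. By \eqref{eq:sphere} with $a=\beta(p-j+1)$ and
$b=\beta m$, its density is $\gamma_j(1-\|\mb z\|^2)^{\alpha_j}$ on
$\|\mb z\|<1$. Since
\[
\mb M_j=\mb M^{1/2}(\mb I_m-\mb z\mb z^\dagger)\mb M^{1/2},
\]
we have $1-\|\mb z\|^2=\det\mb M_j/\det\mb M$, and $\|\mb z\|<1$ exactly
when $\mb M_j\succ0$. The linear map $\mb z\mapsto\mb y_j$ multiplies
volume by $(\det\mb M)^{\beta/2}$, and $\alpha_j+\beta/2=\alpha_{j-1}$.
The conditional density of $\mb y_j$ is therefore
\[
\gamma_j\,\frac{(\det\mb M_j)^{\alpha_j}}{(\det\mb M_{j-1})^{\alpha_{j-1}}}
\qquad\text{on }\mb M_j\succ0 .
\]
It depends on the conditioning only through $\mb y_1,\dots,\mb y_{j-1}$.
Multiplying by their density cancels the denominator. As $\mb M_j\succ0$
implies $\mb M_{j-1}\succ0$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:complex} and \eqref{eq:real}]
If $\|\mb Y\|<\delta\le1$, the eigenvalues $\lambda_i\ge0$ of
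$\mb Y\mb Y^\dagger$ have sum less than $\delta^2$, so
$\mb M_p=\mb I_m-\mb Y\mb Y^\dagger\succ0$. Put
$\kappa\triangleq\gamma_1\cdots\gamma_p$. By \eqref{eq:distance} and
Lemma~\ref{lem:density},
\begin{equation}\label{eq:ball}
\mu(B(\delta))=\kappa\int_{\|\mb Y\|<\delta}
\det(\mb I_m-\mb Y\mb Y^\dagger)^{\beta/2-1}\,d\mb Y .
\end{equation}
The domain is a Euclidean ball of volume $\omega_t\delta^t$, and the
definitions of $A$ and $\omega_t$ give $\kappa\omega_t=c_{n,p,\beta}$. For
$\beta=2$ the integrand is $1$, which proves \eqref{eq:complex}. For
$\beta=1$ it lies between $1$ and $(1-\delta^2)^{-1/2}$, because
\[
1\ge\prod_i(1-\lambda_i)\ge1-\sum_i\lambda_i>1-\delta^2 .
\]
This proves \eqref{eq:real}.
\end{IEEEproof}

\subsection{The Other Forms of the Constant}

The volume formula is now proved, with its constant in closed form. It
remains to match that constant with the expressions printed in \cite{DLR}.
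Nothing else in the paper depends on this step.

\begin{IEEEproof}[Proof of \eqref{eq:c2} and \eqref{eq:c1}]
With $S_d\triangleq A(\beta)A(2\beta)\cdots A(d\beta)$ we have
$\kappa=S_pS_{n-p}/S_n$. So $\kappa$, like $t$, is unchanged when $p$ is
replaced by $k$. With this replacement, \eqref{eq:c} for $\beta=2$ is
\eqref{eq:c2}.

For $\beta=1$, we show that \eqref{eq:c1} is $\kappa\omega_t$ with the
Euclidean volume $\omega_t$ written in singular value coordinates. This
change of variables is standard (cf.\ \cite{James}), and we include the
calculation. Let $l=n-k$, so that $t=kl$. Almost every real $l\times k$
matrix has exactly $2^k$ representations
$\mb Z=\sum_{j=1}^k\sigma_j\mb f_j\mb g_j^\dagger$ with
$\sigma_1>\dots>\sigma_k>0$ and orthonormal families $\mb f_j\in\RR^l$,
$\mb g_j\in\RR^k$. Extend the $\mb f_j$ to an orthonormal basis of
$\RR^l$. The forms $a_{ij}=\mb f_i^\dagger d\mb f_j$ and
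$b_{ij}=\mb g_i^\dagger d\mb g_j$ are antisymmetric in $i,j\le k$, and
\[
\mb f_i^\dagger(d\mb Z)\mb g_j=
\begin{cases}
d\sigma_j,&i=j,\\
\sigma_ja_{ij}-\sigma_ib_{ij},&i\ne j,\ i\le k,\\
\sigma_ja_{ij},&i>k.
\end{cases}
\]
For $j<i\le k$, the entries $(i,j)$ and $(j,i)$ are obtained from
$(a_{ij},b_{ij})$ by a $2\times2$ matrix of determinant
$\sigma_j^2-\sigma_i^2$. Lebesgue measure thus becomes
\[
\prod_{j<i\le k}(\sigma_j^2-\sigma_i^2)\
\prod_{j=1}^k\sigma_j^{l-k}d\sigma_j\
\prod_{j=1}^k\Big(\prod_{i=j+1}^{l}a_{ij}\prod_{i=j+1}^{k}b_{ij}\Big).
\]
Given $\mb f_1,\dots,\mb f_{j-1}$, the product $\prod_{i>j}a_{ij}$ is the
area element of the sphere on which $\mb f_j$ varies, so it integrates to
$A(l-j+1)$. Likewise $\mb g_j$ contributes $A(k-j+1)$. With
$x_j=\sigma_j^2$, the integral over $\sum_j\sigma_j^2\le1$ is $2^{-k}J$.
Dividing by the multiplicity $2^k$ gives
\[
\omega_t=\frac J{4^k}\prod_{j=1}^kA(l-j+1)A(k-j+1).
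\]
Multiplication by $\kappa=\prod_{j=1}^kA(k-j+1)/A(n-j+1)$ yields
\eqref{eq:c1} and completes the proof of Theorem~\ref{thm:volume}.
\end{IEEEproof}

\subsection{Comparison with Known Cases}

\begin{example}
Let $\LL=\CC$ and $\delta\le1$. For $p=1$ the constant is one, and the
volume is $\delta^{2(n-1)}$, as in \cite{MSEA}. For $n=4$ and $p=2$ the
volume is $\delta^8/2$, as in \cite{PWTC}.
\end{example}

\begin{example}
For lines in $\RR^2$ we have $\kappa=1/\pi$, and \eqref{eq:ball} gives
$\mu(B(\delta))=\frac2\pi\arcsin\delta$ for $\delta\le1$. So the real
formula is not an exact power law in general.
\end{example}

\begin{rem}
Stopping the induction early gives the formula for unequal dimensions in
\cite[Theorem~1]{DLRj}. Let $1\le s\le p<n$ and $\tau=\beta s(n-p)$. The
span $Q_s$ of $\mb u_1,\dots,\mb u_s$ is uniform on $\G_{n,s}(\LL)$. Its
chordal distance from $P$, defined through its $s$ principal angles with
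$P$, is the norm of $\mb Y_s=[\mb y_1,\dots,\mb y_s]$. We have
$\det\mb M_s=1-\|\mb Y_s\|^2+O(\|\mb Y_s\|^4)$, and the mean squared norm
in a Euclidean ball of radius $\delta$ in $\RR^\tau$ is
$\tau\delta^2/(\tau+2)$. Lemma~\ref{lem:density} therefore gives, as
$\delta\to0$ with the dimensions fixed,
\[
\Pr\{d_c(P,Q_s)\le\delta\}=\gamma_1\cdots\gamma_s\,\omega_\tau\,\delta^\tau
\Big(1-\frac{\alpha_s\tau}{\tau+2}\,\delta^2+O(\delta^4)\Big).
\]
If $\alpha_s=0$, the density is constant and the leading term is exact for
all $\delta\le1$. This happens for $s=p$ over $\CC$ and for $s=p-1$ over
$\RR$.
\end{rem}

\section{Quantization Bounds}

We next recover the quantization bounds of \cite{DLR}, with explicit error
terms. In this section $1\le p<n$ and $c=c_{n,p,\beta}$. The first result
consists of the Gilbert--Varshamov and Hamming bounds.

\begin{cor}
Let $0<\delta<1$. The largest size $K$ of a code with minimum distance at
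least $\delta$ satisfies
\[
c^{-1}\delta^{-t}(1-\delta^2)^{1-\beta/2}\le K\le c^{-1}(\delta/2)^{-t}.
\]
\end{cor}

\begin{IEEEproof}
The open balls of radius $\delta/2$ about the codewords are disjoint. They
have the same volume as closed balls, since $\mb Y$ has a density. For a
largest code, the balls of radius $\delta$ cover the manifold. Hence
$K\mu(B(\delta/2))\le1\le K\mu(B(\delta))$, and Theorem~\ref{thm:volume}
applies.
\end{IEEEproof}

\begin{thm}\label{thm:distortion}
Let $K>1/c$ be an integer and put $r=(cK)^{-2/t}$. Then
\[
\Big(1-\frac{2(1-r)^{\beta/2-1}}{t+2}\Big)r\le D^*(K)\le
\frac2t\,\Gamma\Big(\frac2t\Big)\,r+(p-1)e^{-cK}.
\]
\end{thm}

For fixed $n$ and $p$ and $K\to\infty$, the two sides are asymptotic to
$\frac t{t+2}r$ and $\frac2t\Gamma(\frac2t)r$, which gives
\cite[Theorem~2]{DLR}. The proof uses the covering and random coding ideas
of \cite{DLR}, expressed through tail probabilities as in \cite{PWTC}.

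\begin{IEEEproof}
Let $F(x)=\mu(B(\sqrt x))$. Every code satisfies
\[
D(\mathcal C)=\int_0^p
\Pr\Big\{\min_{P\in\mathcal C}d_c^2(P,Q)>x\Big\}\,dx .
\]
If $|\mathcal C|=K$, the integrand is at least $1-KF(x)$ by the union
bound. For $0\le x\le r<1$, Theorem~\ref{thm:volume} gives
$KF(x)\le(1-r)^{\beta/2-1}(x/r)^{t/2}$. Integrating over $[0,r]$ proves
the lower bound.

For the upper bound, draw $K$ codewords independently from $\mu$; they are
almost surely distinct. The mean of the integrand is
$(1-F(x))^K\le e^{-KF(x)}$. By Theorem~\ref{thm:volume},
$KF(x)\ge(x/r)^{t/2}$ for $x\le1$, and $F(x)\ge F(1)\ge c$ for $x\ge1$.
Therefore
\[
D^*(K)\le\int_0^\infty e^{-(x/r)^{t/2}}dx+(p-1)e^{-cK},
\]
and the integral equals $\frac2t\Gamma(\frac2t)r$.
\end{IEEEproof}

\section{Application to MIMO Systems with Finite Rate Feedback}

Consider a transmitter with $L_T$ antennas that sends $s$ beams of equal
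power, $1\le s<L_T$, over a Rayleigh fading channel. It selects the beams
using $R_{\mathrm{fb}}$ bits of feedback. For large $R_{\mathrm{fb}}$, the
information rate is approximated in \cite{DLR} by the rate under perfect
beamforming with the power multiplied by $\eta_{\sup}=1-D^*(K)/s$. Here
$K=2^{R_{\mathrm{fb}}}$, and $D^*$ refers to $\G_{L_T,s}(\CC)$. We do not
reprove that approximation, but Theorem~\ref{thm:distortion} bounds the
factor that enters it. With $N=s(L_T-s)$, $c=c_{L_T,s,2}$ and $cK>1$,
\[
\frac N{N+1}(cK)^{-1/N}\le s(1-\eta_{\sup})\le
\Gamma\Big(1+\frac1N\Big)(cK)^{-1/N}+(s-1)e^{-cK}.
\]

\section{Conclusion}

The chordal distance from a random plane to a fixed plane is the Euclidean
norm of a block of a random orthonormal basis, and one telescoping
induction gives the density of that block. Over $\CC$ the density is
constant on the Euclidean unit ball, which explains why the volume is an
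exact power of the radius up to radius one. Over $\RR$ an elementary
inequality bounds its variation. The formula of Dai, Liu and Rider is thus
the volume of a Euclidean ball multiplied by a ratio of sphere areas.

\end{document}
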